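# Doubly Logarithmic Arithmetic Complexity of Convex Polynomial Programs: Algorithms for Few Constraints, Circuits for Many

Claude

*Autonomous unpublished manuscript*

We study the arithmetic cost of the program

$$\mu=\inf\{p(x): g_i(x)\le 0,\ i=1,\dots,m,\ x\in R^n\},$$

where $p$ and the $g_i$ are convex polynomials of fixed degree. Let $\Gamma$ bound the coefficients and the norm of some optimal solution. For fixed $m$, we compute a point that is feasible and optimal to within $1/\Gamma$, using a number of exact arithmetic operations polynomial in $n$ and $\log\log\Gamma$. No constraint qualification or second-order condition is needed. For unrestricted $m$, with second-order cone constraints also allowed, we prove that some arithmetic circuit of polynomial size produces such a point. For rational data, exact feasibility and Slater's condition are therefore decidable in $\mathrm P^{\rm PosSLP}$ in the first case and in $\mathrm{NP}^{\rm PosSLP}\cap\mathrm{coNP}^{\rm PosSLP}$ in the second. Here PosSLP is the problem of testing the sign of an integer given by a circuit. In particular, second-order cone feasibility belongs to NP if and only if PosSLP does.

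## 1. Introduction

This paper concerns the convex program

$$\textit{minimize } p(x)\ \textit{ subject to } g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in R^n. \tag{P}$$

The objective is a convex polynomial of degree at most $d$, with $d$ fixed. Each $g_i$ is either such a polynomial or a *cone constraint* $|u_i(x)|-t_i(x)$, with $u_i$ and $t_i$ affine. Thus (P) is the abstract convex program of Borwein and Wolkowicz [5], with faithfully convex data and with the cone $S$ a product of half-lines and Lorentz cones.

The algorithm of [5] regularizes (P) by finding its minimal cone $S^f$ and the directions of constancy $D_g^=(S^f)$. It requires an exactly feasible point and exact solutions of certain complementarity problems. The starting point, the nonpolyhedral case and the effect of errors are all singled out in [5] as difficulties. They have a common source: a residual $\varepsilon$ may be compatible with an error as large as $\varepsilon^{2^{-m}}$ (see Example 8.1, and [11, 19] for semidefinite programs). Exact questions about (P) call for doubly exponential accuracy. A method whose cost is proportional to $\log(1/\varepsilon)$ then takes exponentially many steps.

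Our aim is to replace $\log(1/\varepsilon)$ by a power of $\log\log(1/\varepsilon)$ while keeping the dependence on the dimension polynomial. We count exact arithmetic operations, and prove the following.

(i) Suppose that $m$ is fixed and all constraints are polynomial. If $1/\varepsilon$ bounds the coefficients and the norm of an optimal solution, then (P) can be solved to accuracy $\varepsilon$ with $(n+\log\log(1/\varepsilon))^{O(1)}$ operations. The bound covers the whole computation and contains no constant depending on the instance (Theorem 6.2(a)).

(ii) Under the same bounds, for any $m$ and with cone constraints allowed, some circuit of size polynomial in the dimensions and $\log\log(1/\varepsilon)$ computes such a solution (Theorem 6.2(b)). We do not claim to find this circuit efficiently.

(iii) For rational data, feasibility, Slater's condition and comparisons with $\mu$ are decided exactly with polynomially many operations in case (i). In case (ii), either answer has a certificate of polynomially many *bits*, which can be checked with polynomially many operations (Theorem 7.1). No bounds on solutions need be supplied.

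To our knowledge, (i) is new even for a convex quartic without constraints. Slot, Steurer and Wiedmer [18] minimize convex polynomials over polyhedra in bit time polynomial in $\log(1/\varepsilon)$. Renegar [16] obtains a $\log\log$ bound for general semialgebraic problems, at a cost exponential in $n$. Ye [22] obtains such a bound, polynomial in $n$, for a quadratic over a ball. Polynomial exact algorithms are known for a fixed number of quadratic constraints [3, 7] and for semidefinite programs with one dimension fixed [14]. Superlinear convergence results, such as [12], describe the final phase of an algorithm rather than the cost of reaching it.

As for (ii) and (iii), the exact duals of Ramana [15] and Hu [9] give certificates consisting of real numbers, which need not have short descriptions. Pataki and Touzov [13] ask whether the very large solutions of semidefinite programs can be represented in polynomial space. Theorem 7.1(c) gives a representation by circuits for every strictly feasible second-order cone program. Tarasov and Vyalyi [20] reduced the comparison of circuits to conic feasibility, and Corollary 7.2 supplies a nondeterministic converse for second-order cones.

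Several ingredients have precedents. Schulz [17] showed that a convex function of finite type has a weighted homogeneous principal part in linear coordinates. The convexity argument in Proposition 4.1 is that of Kempf and Ness [10]. Vavasis and Ye [21] cross long straight portions of the central path of a linear program in single steps. The passage from rapid convergence to PosSLP follows [2, 6].

Section 2 fixes the notation. Section 3 introduces balanced systems, which describe (P) once its multipliers are known roughly, and proves a quantitative form of faithful convexity. In Section 4 we show that, away from polynomially many scales, a balanced system nearly satisfies an Euler identity. The algorithm of Section 5 finds this identity by linear least squares and uses it to take long steps. Sections 6 and 7 apply the algorithm to (P). Section 8 contains examples.

## 2. Preliminaries

Fix $d\ge2$ and put $q=d!$. Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $r_+=\max(r,0)$. The letter $C$ denotes constants depending only on $d$.

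An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. A *circuit* is a sequence of arithmetic operations, without branching, which starts from 1 and the coefficients of the problem. PosSLP asks whether a division-free circuit starting from 1 computes a positive integer. On rational input, a Turing machine with a PosSLP oracle simulates operations with polynomial overhead, by storing circuits for numerators and denominators [2]. Convexity of the data is always assumed and is not tested; testing it is NP-hard for $d\ge4$ [1].

An integer $N\ge2$ bounds all dimensions, and

$$\Gamma=\Gamma_N=2^{2^N}.$$

A quantity is *polynomial* if it is at most $N^C$. We write

$$a\lesssim b\qquad\text{if}\qquad a\le 2^{N^C}b .$$

Replacing $\Gamma$ by $\Gamma^C$ amounts to increasing $N$ by a constant. By repeated squaring, polynomially many operations suffice to compute $2^j$ for an integer $|j|\le N^C2^N$, or to locate a number in this range between consecutive powers of two.

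For a polynomial map $f(y)=\sum_\alpha f_\alpha y^\alpha$ we use the norm

$$\|f\|^2=\sum_\alpha \alpha!\,|f_\alpha|^2 .$$

It is invariant under orthogonal changes of $y$, and for linear maps it is the Frobenius norm. We write $f'$ for the Jacobian and $\partial_u f=f'u$. The following elementary facts, for maps of degree at most $d$, will be used freely.

(a) $\|f\|\lesssim\max_{|y|\le1/2}|f(y)|$. By the Cauchy–Schwarz inequality, $|f(y)|\le2\|f\|$ for $|y|\le1$.

(b) Differentiation along a vector, multiplication by an affine function, and composition with an affine map enlarge $\|f\|$ by a factor $\lesssim1$, provided that the vector, function or map has norm $\lesssim1$.

(c) A polynomial in one variable that is bounded by 1 on $[0,\frac12]$ has coefficients bounded by $C$.

We quote two known results.

LEMMA 2.1 (ellipsoid method [8, Theorem 4.3.13]). *Let $1\le R\lesssim1$. Suppose that $\Phi$ is convex on $R^n$, satisfies $|\Phi|\lesssim1$ on the ball of radius $2R$, and can be evaluated with polynomially many operations. For polynomial $k$, polynomially many operations yield a point $y$ with $\Phi(y)\le\min_{|w|\le R}\Phi(w)+2^{-k}$.*

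The binary approximations to values of $\Phi$ required in [8] are obtained by bisection.

LEMMA 2.2 (quantifier elimination [4, Theorem 14.16] and Cauchy's root bound). *Let $\Theta(t)$ be an existential formula over the reals, of length $L$, in integer polynomials of degree at most $C$. There is $k\le L^C$, depending only on $L$ and $d$, such that the truth value of $\Theta$ is constant on $(0,1/\Gamma_k]$ and on $[\Gamma_k,\infty)$.*

A number $\Gamma_j$ can be used in such a formula at the price of $j$ auxiliary variables and quadratic equations.

## 3. Balanced Systems and Frames

Let $F=(F_0,\dots,F_m)$ be a polynomial map on $R^n$ of degree at most $d$, and let $H$ be an affine map on $R^n$. We assume that their coefficients are bounded by $\Gamma$ and that $|H'u|\ge|u|/\Gamma$ for all $u$. Put

$$\Omega=\{x:|H(x)|\le3\},\qquad Z(\varepsilon)=\{x\in\Omega:|F(x)|\le\varepsilon\}.$$

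DEFINITION 3.1. The system $(F,H)$ is *balanced at* $a$ if $|H(a)|\le1$ and there are differentiable convex functions $\phi_i$ on $R^n$, continuous functions $\omega_i:\Omega\to[2^{-N},2^N]$, and numbers $\lambda_i\in[2^{-N},2^N]$ with $\lambda_0=1$, such that

$$F_i=\omega_i\phi_i\ \text{ on }\Omega,\qquad \phi_i(a)=0,\qquad \sum_i\lambda_i\nabla\phi_i(a)=0. \tag{3.1}$$

The system is *convex* if $F_i=\phi_i$ for all $i$.

Such a system is fixed until the end of Section 5. Our algorithms are given $H$ and $F$, *except for the constant term of $F_0$*, which in applications contains the unknown optimal value. They are not given $a$ or $\lambda$.

Since $\nabla F_i(a)=\omega_i(a)\nabla\phi_i(a)$, the numbers $\nu_i=\lambda_i/\omega_i(a)$ satisfy

$$\nu^tF'(a)=0,\qquad |\nu|\lesssim\nu_0. \tag{3.2}$$

LEMMA 3.1. (a) *If $x\in\Omega$ and $\phi_i(x)\le\varepsilon$ for all $i$, then $|F(x)|\lesssim\varepsilon$.*

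(b) *$|F|\lesssim\varepsilon$ on the convex hull of $Z(\varepsilon)$.*

*Proof.* By (3.1), $\sum\lambda_i\phi_i\ge0$ everywhere. Upper bounds on the $\phi_i(x)$ therefore give $-\phi_i(x)\lesssim\varepsilon$, which proves (a). The inequalities $\phi_i\le2^N\varepsilon$ hold on $Z(\varepsilon)$, and hence on its convex hull. Now apply (a). ∎

DEFINITION 3.2. A *state* is a pair $(x,\varepsilon)$ with $\varepsilon>0$, $|H(x)|\le2$ and $|F(x)|\le\varepsilon$. A *frame* at this state is an invertible matrix $A$ such that

$$\|f-f(0)\|\le1,\quad \|H'A\|\le1,\qquad\text{where } f(y)=F(x+Ay)/\varepsilon. \tag{3.3}$$

With a frame we associate

$$Q(u)=\|\partial_uf\|^2+|H'Au|^2,\qquad \rho(A)=\min_{|u|=1}Q(u)^{1/2}>0 .$$

Note that $(a,\varepsilon)$ is a state for every $\varepsilon$. For any frame,

$$x+Ay\in Z(3\varepsilon)\qquad\text{when } |y|\le1. \tag{3.4}$$

The directions of constancy of a faithfully convex function do not depend on the base point [5, Section 5]. We need the following quantitative version: a long segment in a level set is a direction along which the whole polynomial $f$ hardly varies.

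LEMMA 3.2. *If $A$ is a frame at $(x,\varepsilon)$ and $x+Aw\in Z(3\varepsilon)$, then $Q(w)\lesssim1$. In particular, $|w|\lesssim1/\rho(A)$.*

*Proof.* For $|y|\le\frac12$ and $0\le t\le\frac12$, the point $y+tw$ lies in the convex hull of $w$ and the unit ball. By (3.4) and Lemma 3.1(b), $|f(y+tw)|\lesssim1$. Taking the coefficient of $t$ gives $|\partial_wf(y)|\lesssim1$ for $|y|\le\frac12$, so $\|\partial_wf\|\lesssim1$. Also $|H'Aw|\le5$. ∎

LEMMA 3.3. *There is a polynomial $\kappa_1\ge4d$ with the following property. If $A$ is a frame with $\rho=\rho(A)\le2^{-\kappa_1}$, then there is a frame $A^+$ at the same state with*

$$\log|\det A^+|\ge\log|\det A|+\frac1{2d}\log\frac1\rho. \tag{3.5}$$

*Proof.* Let $W$ be the inverse of the matrix of $Q$, let $W_{jj}$ be its largest diagonal entry, and let $u$ be the unit vector along $We_j$. Since $Q(We_j)=W_{jj}$ and $|We_j|\ge W_{jj}$,

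$$\rho^2\le Q(u)\le1/W_{jj}\le n\rho^2. \tag{3.6}$$

For $\kappa_1$ large there is a power of two $t\ge1$ with $t^{2d}\le W_{jj}<(2t)^{2d}$. Put $U=I+(t-1)uu^t$. Then

$$f(Uy)=f(y)+\sum_{k=1}^d\frac{(t-1)^k(u^ty)^k}{k!}\,\partial_u^kf(y).$$

Here $\|\partial_u^kf\|\lesssim\rho$ and $t^d\rho\le1$. Thus $\|f\circ U-f(0)\|\lesssim1$, and likewise $\|H'AU\|\lesssim1$. It follows that $A^+=2^{-N^C}AU$ is a frame, for a suitable $C$ independent of $\kappa_1$.

The gain in $\log|\det|$ is $\log t-nN^C$. By (3.6), this is at least $d^{-1}\log(1/\rho)$ minus a polynomial. Taking $\kappa_1$ large enough gives (3.5). ∎

DEFINITION 3.3. A frame is *tight* if $\rho(A)\ge2^{-\kappa_1}/n$.

By Lemma 3.2 there is a power of two $R\lesssim1$, fixed from now on, such that every tight frame satisfies

$$x+Aw\in Z(3\varepsilon)\quad\text{implies}\quad|w|\le R. \tag{3.7}$$

PROPOSITION 3.1. *Given a state with $\varepsilon\ge1/\Gamma$, a tight frame can be computed with polynomially many operations.*

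*Proof.* Since $|x|\le\Gamma^C$, the matrix $\Gamma^{-C}I$ is a frame for suitable $C$. Start with it, and apply Lemma 3.3 as long as $\max_jW_{jj}>2^{2\kappa_1}$. By (3.6) the lemma is applicable, and the frame at which we stop is tight. No square roots are needed to form $uu^t$.

Let $\Delta$ be the maximum of $\log|\det|$ over all frames at this state, minus its current value. Every frame has norm at most $\Gamma$, so initially $\Delta\le Cn2^N$. If $\tilde A$ is another frame, (3.4) and Lemma 3.2 give $\|A^{-1}\tilde A\|\lesssim1/\rho$. Hence, whenever a step is taken,

$$\Delta\le N^C\log(1/\rho).$$

By (3.5), each step lowers $\Delta$ by at least 2 and by at least the fraction $N^{-C}$. There are thus polynomially many steps. Finally, (3.5) gives $\log(1/\rho)\le2d\Delta$, so each $t$ is found with polynomially many operations. ∎

## 4. The Volume Function and Euler Fields

For real $s$, define

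$$h(s)=\max\{\log|\det A|: A\text{ is a frame at }(a,2^{-s})\}.$$

The maximum exists because the inequalities (3.3) define a compact set of matrices. The function $h$ is used only in the analysis.

PROPOSITION 4.1. *The function $h$ is concave. The negative $\sigma(s)$ of its right derivative lies in $[0,n]$.*

*Proof.* Let $T>0$, and let $A_-$ and $A_+$ attain $h(s-T)$ and $h(s+T)$. A frame remains a frame when multiplied on the right by an orthogonal matrix. By the singular value decomposition of $A_-^{-1}A_+$, we may therefore assume that

$$A_\pm=A_0\,2^{\mp TB},\qquad B=\operatorname{diag}(\beta_1,\dots,\beta_n).$$

Write $f^0(y)=2^sF(a+A_0y)=\sum_\alpha f_\alpha y^\alpha$. Since $F(a)=0$, the conditions (3.3) for $A_\pm$ read

$$\sum_\alpha\alpha!\,|f_\alpha|^2\,2^{\pm2T(1-\alpha\cdot\beta)}\le1,\qquad \sum_j|H'A_0e_j|^2\,2^{\mp2T\beta_j}\le1. \tag{4.1}$$

Averaging over the two signs shows that $A_0$ is a frame at $(a,2^{-s})$. Consequently

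$$h(s)\ge\log|\det A_0|=\tfrac12\big(h(s-T)+h(s+T)\big). \tag{4.2}$$

Clearly $h$ is nonincreasing. Multiplying a frame by $2^{-t}$ shows that $h(s+t)\ge h(s)-nt$ for $t\ge0$. Thus $h$ is continuous, and both assertions follow. ∎

DEFINITION 4.1. An interval is *straight* if on it $h$ differs from its chord by at most 1. We let $T(s)$ be the supremum of those $T$ for which $[s-T,s+T]$ is straight.

Subintervals of a straight interval are straight. The gap between a concave function and its chord is at most one quarter of the length of the interval times the change of slope. In particular, $T(s)\ge1/n$.

THEOREM 4.1. *There is a polynomial $\kappa_2$ such that the following hold whenever $[s-T,s+T]$ is straight.*

(a) *The number $\sigma(s)$ is within $\kappa_2/T$ of an integer multiple of $1/q$.*

(b) *Suppose that $T\ge\kappa_2$. Let $A$ be any tight frame at any state $(x,2^{-s})$, with $f$ as in (3.3). Then there is an affine vector field $V:R^n\to R^n$ with*

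$$\|V\|\lesssim1,\qquad \|f'V-f\|+\|H'AV\|\lesssim2^{-T/(2q)}. \tag{4.3}$$

*Proof.* We keep the notation of the preceding proof. By (4.1),

$$|f_\alpha|\le2^{-T|1-\alpha\cdot\beta|},\qquad |H'A_0e_j|\le2^{-T|\beta_j|}. \tag{4.4}$$

Straightness and (4.2) give $\log|\det A_0|\ge h(s)-1$. The frame $A_0$ must be tight, since otherwise Lemma 3.3 would gain at least 2.

Fix $j$, and let $\delta>0$ be the largest of the numbers $|H'A_0e_j|$ and $|f_{ke_j}|$, $1\le k\le d$. If $\delta\le1/d$, put $t=(d\delta)^{-1/d}\ge1$. Then

$$|f^0(te_j)|\le d\delta t^d=1,\qquad |H(a+tA_0e_j)|\le1+t\delta\le2,$$

so $t\le R$ by (3.7). In all cases, therefore, $1/\delta\lesssim1$. Comparing this with (4.4), we obtain numbers

$$b_j\in\{0,1,\tfrac12,\dots,\tfrac1d\}\qquad\text{with}\qquad|\beta_j-b_j|\le N^C/T. \tag{4.5}$$

(a) The chord has slope $-\sum\beta_j$. By straightness, the chords over the two halves of the interval have slopes within $1/T$ of this value. The number $-\sigma(s)$ lies between these two slopes. Now use (4.5) and the fact that $q\sum b_j$ is an integer.

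(b) Put $V^0(y)=(b_1y_1,\dots,b_ny_n)$. Then

$$(f^0)'V^0-f^0=\sum_\alpha(\alpha\cdot b-1)f_\alpha y^\alpha .$$

If $\alpha\cdot b\ne1$, then $|1-\alpha\cdot b|\ge1/q$. For $\kappa_2$ large, (4.5) gives $|1-\alpha\cdot\beta|\ge1/(2q)$. In the same way, $b_j\ne0$ gives $\beta_j\ge1/(2q)$. So (4.4) proves (4.3) for $f^0$, $A_0$ and $V^0$.

Finally, $f(y)=f^0(Jy+w)$, where $J=A_0^{-1}A$ and $w=A_0^{-1}(x-a)$. Applying (3.4) and (3.7) to the two tight frames shows that $\|J\|$, $\|J^{-1}\|$ and $|w|$ are all $\lesssim1$. The field $V(y)=J^{-1}V^0(Jy+w)$ satisfies (4.3). ∎

COROLLARY 4.1. *For every $T>0$, the set $E_T=\{s:T\le T(s)<2T\}$ can be covered by polynomially many intervals of length $8T$.*

*Proof.* Let $s_1<s_2<\cdots$ be points of $E_T$ at least $4T$ apart. The interval $[s_{j+1}-2T,s_{j+1}+2T]$ is not straight, so

$$\sigma(s_{j+2})-\sigma(s_j)>1/T.$$

By Theorem 4.1(a), each $\sigma(s_j)$ is within $\kappa_2/T$ of one of the $nq+1$ multiples of $1/q$ in $[0,n]$. There are thus at most $2(nq+1)(2\kappa_2+1)$ points $s_j$. The intervals of radius $4T$ about a maximal such family cover $E_T$. ∎

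## 5. An Algorithm for Balanced Systems

Let $A$ be a tight frame at a state $(x,\varepsilon)$, and put $y^*=A^{-1}(a-x)$. Then $f(y^*)=0$ and $|y^*|\le R$. Let $e_0$ be the coordinate vector belonging to $F_0$. The map $\tilde f$, obtained from $f$ by deleting the constant term of that component, is known.

For $0<\theta<1$, consider the linear least squares problem

$$\min_{V,c}\ \|f'V-\tilde f-ce_0\|^2+\|H'AV\|^2+\theta^{2d}\|V\|^2, \tag{5.1}$$

over affine vector fields $V$ and scalars $c$. We say that $\theta$ is *accepted* if the minimum is at most $K\theta^{2d}$. By Theorem 4.1(b) we can fix $1\le K\lesssim1$ so that, for $\varepsilon=2^{-s}$,

$$\theta=2^{-4t}\text{ is accepted whenever } t\ge\kappa_2\text{ and } 8dqt\le T(s). \tag{5.2}$$

The solution of (5.1) need not be close to the field constructed in Section 4. The next lemma shows that this does not matter.

LEMMA 5.1 (long step). *There is a polynomial integer $\kappa_3\ge\kappa_2$ with the following property. Suppose that $\theta\le2^{-4\kappa_3}$ is accepted and that $(V,c)$ solves (5.1). Let $y^+$ minimize the quadratic*

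$$|V(y)|^2/\theta+|y|^2/R^2+|H(x+Ay)|^2. \tag{5.3}$$

*Then $(x+Ay^+,\theta^{1/4}\varepsilon)$ is a state.*

*Proof.* None of the implied constants below depends on $\theta$, so we may choose $\kappa_3$ last. Acceptance gives $\|V\|\le\sqrt K$ and $\|H'AV\|\lesssim\theta^d$. It also gives $\|f'V-f-c'e_0\|\lesssim\theta^d$ for some scalar $c'$. Evaluate this polynomial at $y^*$ and multiply by $\nu^t$. By (3.2), $|c'|\lesssim\theta^d$. Hence

$$E=f'V-f\qquad\text{satisfies}\qquad\|E\|\lesssim\theta^d. \tag{5.4}$$

We claim that

$$|V(y^*)|\lesssim\theta. \tag{5.5}$$

Let $y(t)$ solve $\dot y=V(y)$, $y(0)=y^*$, for $0\le t\le t_0=1/(2\sqrt K)$. Then

$$y(t)-y^*=\int_0^te^{\tau V'}V(y^*)\,d\tau ,$$

and $e^{\tau V'}-I$ has operator norm at most $e^{1/2}-1<\frac23$. Thus $|y(t)|\lesssim1$, and $z=y(t_0)-y^*$ satisfies

$$|z|\ge t_0|V(y^*)|/3. \tag{5.6}$$

Along the trajectory, $\frac d{dt}f=f+E$, and $f$ starts at 0. So $|f(y^*+z)|\lesssim\theta^d$. Integrating $H'AV$ gives $|H'Az|\lesssim\theta^d$, and in particular $a+Az\in\Omega$. Lemma 3.1(b) now gives $|f(y^*+\tau z)|\lesssim\theta^d$ for $0\le\tau\le1$. Since the degree is at most $d$,

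$$|f(y^*+\tau z)|\lesssim\theta^d\tau^d\qquad\text{for all }\tau\ge1 .$$

Take $\tau=2^{-N^C}/\theta$ with $C$ large enough that $a+\tau Az\in Z(\varepsilon)$. We have $\tau\ge1$ if $\kappa_3$ is large. By (3.7), $|\tau z|\le2R$. Thus $|z|\lesssim\theta$, and (5.6) yields (5.5).

For $\kappa_3$ large, each term of (5.3) is consequently at most 1 at $y^*$. Therefore

$$|V(y^+)|\le2\sqrt\theta,\qquad|y^+|\le2R,\qquad|H(x+Ay^+)|\le2 .$$

By (5.4), $f(y^+)=f'(y^+)V(y^+)-E(y^+)$ has norm $\lesssim\sqrt\theta$. This is at most $\theta^{1/4}$ when $\kappa_3$ is large. ∎

LEMMA 5.2 (short step). *There is a dyadic vector $y$, with polynomially many bits, such that $(x+Ay,\varepsilon/2)$ is a state. If the system is convex, a vector $y$ giving such a state can be computed with polynomially many operations.*

*Proof.* For the first assertion, round $y^*$ to polynomially many binary places. This suffices because $f$ has Lipschitz constant $\lesssim1$ on the unit ball about $y^*$, and $\|H'A\|\le1$.

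If the system is convex, write $f=(f^{(0)},\dots,f^{(m)})$ and consider the convex function

$$\Phi(y)=f^{(0)}(y)+(2^N+1)\sum_{i\ge1}f^{(i)}(y)_++\big(|H(x+Ay)|^2-1\big)_+ .$$

It is known up to an additive constant of size at most 1, and $\Phi(y^*)=0$. Since $\sum\lambda_if^{(i)}\ge0$, it dominates every $f^{(i)}$ as well as its own last term. Lemma 2.1 finds $y$ with $\Phi(y)\le2^{-N^C}$. For $C$ large, $|H(x+Ay)|\le2$, and $|f(y)|\le\frac12$ by Lemma 3.1(a). ∎

**Algorithm A**

*Initialization.* Let $x$ minimize $|H(x)|^2$. Put $s=-C2^N$, with $C$ an integer large enough that $(x,2^{-s})$ is a state.

*General step* (while $s<2^N$). Compute a tight frame $A$ at $(x,2^{-s})$. Solve (5.1) for

$$\theta=2^{-4t},\qquad t=\kappa_32^j,\quad j=0,\dots,N .$$

If one of these is accepted, take the largest such $t$ and replace $(x,s)$ by $(x+Ay^+,s+t)$. Otherwise replace $(x,s)$ by $(x+Ay,s+1)$, with $y$ from Lemma 5.2.

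*Conclusion.* Return $x$.

THEOREM 5.1. *For every balanced system, some circuit of polynomial size computes a point $x\in\Omega$ with $|F(x)|\le1/\Gamma$, without using the constant term of $F_0$. If the system is convex, Algorithm A finds such a point with polynomially many operations.*

*Proof.* By Lemmas 5.1 and 5.2, $(x,2^{-s})$ is always a state. By (5.2), a step from $s$ advances by at least

$$\min\{T(s),2^N\}/(16dq\kappa_3).$$

Since $s$ traverses an interval of length $C2^N$, only polynomially many steps start where $T(s)\ge2^N$.

Every other step starts in a set $E_T$, where $T$ is a power of two between $1/(2n)$ and $2^N$. A step from $E_T$ advances by at least $T/N^C$. By Corollary 4.1, only polynomially many steps start in $E_T$. There are $O(N)$ values of $T$, so the total number of steps is polynomial.

In the convex case each step has polynomial cost, by Proposition 3.1 and Lemma 5.2. In the general case, supply the dyadic vectors of Lemma 5.2 as constants and record the arithmetic operations of the run. This gives the circuit. ∎

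## 6. Approximate Solution of (P)

We first treat the penalty function

$$\Psi(x)=p(x)+|x|^2+\sum_{i=1}^m g_i(x)_+^2. \tag{6.1}$$

Assume that the coefficients are bounded by $\Gamma=\Gamma_N$, and that $N$ is at least the sum of $n$, $m$ and the dimensions of the $u_i$. For now, assume also that each $u_i$ has a coordinate identically equal to 1. Then all the $g_i$ are differentiable.

The function $\Psi$ has a unique minimizer $x^*$, and

$$|x-x^*|\le\tfrac12|\nabla\Psi(x)|,\qquad\Psi(x^*)\ge\Psi(x)-\tfrac14|\nabla\Psi(x)|^2. \tag{6.2}$$

Put $z_i^*=g_i(x^*)_+$. Applying (6.2) at 0, we can fix $\Lambda=\Gamma^C$ that bounds $|x^*|$, $z_i^*$, $|u_i(x^*)|$ and $|\nabla g_i(x^*)|$. The same $\Lambda$ works after any penalty terms have been deleted. By (6.2) again,

$$\text{deleting the $i$th penalty term moves the minimizer by at most }\Lambda z_i^*. \tag{6.3}$$

Put $\eta=1/(\Lambda\Gamma^2)$. The next lemma says that the orders of magnitude of the multipliers $2z_i^*$ are enough to recover $x^*$.

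LEMMA 6.1. *Let $\zeta_i\in[\eta,\Lambda]$ be powers of two with $\zeta_i/2\le z_i^*\le3\zeta_i$ for all $i$. Then some circuit of polynomial size computes a point within $\Gamma^{-2}$ of $x^*$. If there are no cone constraints, such a point can be found from the $\zeta_i$ with polynomially many operations.*

*Proof.* In the variables $(x,z)\in R^{n+m}$, let $a=(x^*,z^*)$ and

$$\phi_0=p(x)+|x|^2+|z|^2-\Psi(x^*),\qquad\phi_i=\zeta_i\big(g_i(x)-z_i\big).$$

These convex functions vanish at $a$. Take $\lambda_0=1$ and $\lambda_i=2z_i^*/\zeta_i\in[1,6]$. At $a$, the gradient of $\sum\lambda_i\phi_i$ in $x$ is $\nabla\Psi(x^*)=0$, and its gradient in $z$ is $2z^*-2z^*=0$.

For $i=0$ and for the polynomial constraints, put $F_i=\phi_i$. For a cone constraint, put $v_i=t_i(x)+z_i$, so that $v_i(a)=|u_i(x^*)|\in[1,\Lambda]$. Choose $r_i$ with

$$|v_i(a)/r_i-1|\le1/(24m).$$

We may take for $r_i$ an integer of size $O(m)$ times a power of two, so it has a circuit of size $O(N)$. Put

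$$F_i=\zeta_i\big(|u_i|^2-v_i^2\big)/r_i,\qquad\omega_i=(|u_i|+v_i)/r_i .$$

Then $F_i=\omega_i\phi_i$, and $F_i$ is quadratic.

Let $H$ consist of $(x,z)/\Lambda^2$ and, for each cone constraint, the components

$$6(v_i/r_i-1),\qquad u_i/(8mr_i).$$

Then $|H(a)|\le\frac12+\frac14+\frac14=1$, and $\frac12\le\omega_i\le26m$ on $\Omega$. Thus $(F,H)$ is balanced at $a$, with $N$ replaced by $CN$. It is convex if there are no cone constraints. The unknown number $\Psi(x^*)$ occurs only in the constant term of $F_0$.

By strong convexity, on $\Omega$ we have

$$|(x,z)-a|^2\le\sum_i\lambda_i\phi_i(x,z)\le12(m+1)|F(x,z)| .$$

Theorem 5.1 completes the proof. ∎

THEOREM 6.1. *Under the assumptions on (6.1), some circuit of size $N^C$ computes a point within $1/\Gamma$ of $x^*$. If there are no cone constraints, such a point can be found with $N^{C(m+1)}$ operations.*

*Proof.* As long as some $z_i^*$ is less than $\eta$, delete its penalty term and pass to the new minimizer. By (6.3), the total displacement is at most $m/\Gamma^2$. Lemma 6.1 applies to the remaining function. This proves the first assertion.

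For the second we use induction on $m$. The case $m=0$ is Lemma 6.1. Fix $i$. For $t\ge0$, let $x(t)$ be the minimizer obtained when $g_i(x)_+^2$ is replaced in (6.1) by $2tg_i(x)$, and put $\chi(t)=g_i(x(t))$. Adding the optimality inequalities for two values of $t$ shows that $\chi$ is nonincreasing. Comparing gradients shows that $x(z_i^*)=x^*$. It follows that

$$z_i^*\text{ lies between } t\text{ and }\chi(t)_+ . \tag{6.4}$$

For $\eta\le t\le\Lambda$, the problem defining $x(t)$ has the form (6.1), with the convex polynomial $p+2tg_i$ in place of $p$ and with $m-1$ penalty terms. One recursive call, with $N$ increased by a constant, gives a number $\tilde\chi$ within $\eta/2$ of $\chi(t)$. By (6.4),

$$\tilde\chi\ge t\ \text{ implies }\ z_i^*\ge t/2,\qquad\tilde\chi<t\ \text{ implies }\ z_i^*\le3t/2 .$$

Now bisect on the *exponent* of $t$, using the known bound $z_i^*\le\Lambda$. After $O(N)$ calls, either we know that $z_i^*\le3\eta/2$, or we have a number $\zeta_i$ as in Lemma 6.1.

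Do this for every $i$. If the first alternative ever occurs, delete that term and make one more recursive call. The result is accurate enough by (6.3). Otherwise apply Lemma 6.1.

Each of the $m$ levels of recursion multiplies the number of calls by $O(mN)$, and the parameter never exceeds $N+Cm$. The bound follows. ∎

THEOREM 6.2. *Let $N$ be at least the sum of $n$, $m$ and the dimensions of the $u_i$, and let $\Gamma=2^{2^N}$. Suppose that the coefficients of* (P) *are bounded by $\Gamma$ and that* (P) *has an optimal solution of norm at most $\Gamma$. Consider the inequalities*

$$p(x)\le\mu+1/\Gamma,\qquad g_i(x)\le1/\Gamma,\quad i=1,\dots,m. \tag{6.5}$$

(a) *If there are no cone constraints, a solution of (6.5) can be found with $N^{C(m+1)}$ operations.*

(b) *In all cases, some circuit of size $N^C$ computes a solution of (6.5).*

*Proof.* For $M\ge1$, let $g_i^M=Mg_i$ for a polynomial constraint, and $g_i^M=|(Mu_i,1)|-Mt_i$ for a cone constraint. Then

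$$Mg_i\le g_i^M\le Mg_i+1. \tag{6.6}$$

Let $x^*$ minimize $\Psi=\Gamma^4p+|x|^2+\sum(g_i^M)_+^2$. Evaluation at the given optimal solution shows that $\Psi(x^*)\le\Gamma^4\mu+2\Gamma^2$. Thus $p(x^*)\le\mu+2/\Gamma^2$.

Since $p(x)\ge p(0)+\nabla p(0)^tx$ and $|\mu|\le\Gamma^C$, the same inequality bounds $|x^*|$ and $Mg_i(x^*)$ above by $\Gamma^C$, with $C$ independent of $M$. Taking for $M$ a higher fixed power of $\Gamma$ gives $g_i(x^*)\le\Gamma^{-2}$. The data have Lipschitz constants at most $\Gamma^C$ near $x^*$. It remains to apply Theorem 6.1, with $N$ replaced by $CN$. ∎

## 7. Exact Feasibility and Regularization

We now take the data of (P) to be rational, of total length $L$. In this section "polynomial" means polynomial in $L$. Consider two questions.

(Q1) Given $I\subset\{1,\dots,m\}$, is there a feasible $x$ with $g_i(x)<0$ for all $i\in I$?

(Q2) Given a rational $c$, is $\mu<c$? Is $\mu\le c$?

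The first includes feasibility and Slater's condition. In the second, $\mu$ may be infinite or unattained.

THEOREM 7.1. *Let $d$ be fixed, and let the polynomials in* (P) *be convex.*

(a) *If $m$ is fixed and there are no cone constraints, then* (Q1) *and* (Q2) *can be decided with polynomially many operations, and so lie in $\mathrm P^{\rm PosSLP}$.*

(b) *For arbitrary $m$, with cone constraints allowed, they lie in $\mathrm{NP}^{\rm PosSLP}\cap\mathrm{coNP}^{\rm PosSLP}$.*

(c) *In the setting of* (b)*, if Slater's condition holds, then some Slater point is computed by a circuit of polynomial size.*

*Proof.* By Lemma 2.2 there is $\delta_0=1/\Gamma_k$, with $k$ polynomial, such that the strict inequalities in (Q1) may be replaced by $g_i+\delta_0\le0$. Likewise, the two parts of (Q2) ask whether (P) is feasible after adding $p\le c-\delta_0$ or $p\le c+\delta_0$, respectively. It therefore suffices to treat the feasibility of a system $g_i\le0$ whose coefficients may involve $\delta_0$.

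Two more applications of Lemma 2.2 give numbers $B\ge m+1$ and $1/\delta>1/\delta_0$, both of the form $\Gamma_k$ with $k$ polynomial, with these properties:

- A feasible system has a solution with $|x|\le B$.
- An infeasible system has $\max_ig_i(x)>\delta$ whenever $|x|\le2B$.

For the second property, compactness shows that the assertion holds for all sufficiently small $\delta$. Put $M=2B/\delta$ and

$$\Psi(x)=|x|^2+\sum_ig_i^M(x)_+^2 .$$

By (6.6),

$$\min\Psi\le2B^2\ \text{ if the system is feasible},\qquad\min\Psi>4B^2\ \text{ otherwise}. \tag{7.1}$$

Theorem 6.1, with polynomial $N$, gives a point $x$ with $\Psi(x)\le\min\Psi+1$. This proves (a).

For (b), a certificate of feasibility is a circuit for a point with $|x|\le2B$ and $g_i(x)\le\delta$ for all $i$. It is conclusive by the choice of $\delta$. It exists by (7.1) and Theorem 6.1. It is checked by rational comparisons, after squaring in the cone constraints. For the system $g_i+\delta_0\le0$ this certificate is a Slater point of (P), which proves (c).

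To certify infeasibility, write each cone constraint of $\Psi$ as $g_i^M=|\hat u_i|-Mt_i$, where $|\hat u_i|\ge1$. For vectors $w_i$ with $|w_i|\le1$, let $\Psi_w\le\Psi$ be the function obtained on replacing $|\hat u_i|$ by $w_i^t\hat u_i$. The certificate is a circuit for $x$ and the $w_i$ such that

$$|w_i|\le1,\qquad\Psi_w(x)-\tfrac14|\nabla\Psi_w(x)|^2>2B^2. \tag{7.2}$$

These conditions are checked with polynomially many operations. They imply infeasibility, by (6.2) for $\Psi_w$ and (7.1).

Conversely, suppose that the system is infeasible. At $x=x^*$ and $w_i=\hat u_i(x^*)/|\hat u_i(x^*)|$, the left side of the second inequality equals $\min\Psi>4B^2$. Within distance 1 of this point, it has Lipschitz constant at most $\Gamma_k$ in $(x,w)$, for some polynomial $k$. Take $x$ from Theorem 6.1 with a sufficiently large polynomial $N$. Take $w_i=\hat u_i(x)/r_i$, where $r_i\ge|\hat u_i(x)|$ is the result of polynomially many Newton steps for the square root, started from the next larger power of two. Then (7.2) holds, and the circuit has polynomial size. ∎

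We can now obtain the two cones of [5] without being given a feasible point.

COROLLARY 7.1. *Let* (P) *be feasible, with rational data and a fixed number of convex polynomial constraints of fixed degree, so that $S=R^m_+$. Then $S^f$ and $D_g^=(S^f)$ can be found exactly with polynomially many operations.*

*Proof.* Asking (Q1) for each singleton $I$ determines the set $\mathscr P^=$ of constraints that vanish on the feasible set. The face $S^f$ consists of the vectors of $R^m_+$ that vanish on $\mathscr P^=$. By faithful convexity [5, Section 5], $D_g^=(S^f)$ consists of those $u$ for which $\partial_ug_i$ is the zero polynomial for every $i\in\mathscr P^=$. This is a rational linear system in $u$. ∎

COROLLARY 7.2. *Exact feasibility of rational second-order cone programs belongs to* NP *if and only if* PosSLP *does. In that case it also belongs to* coNP.

*Proof.* An integer $k$ is nonpositive exactly when $1-k$ is positive. So if PosSLP is in NP, it is in $\mathrm{NP}\cap\mathrm{coNP}$, and the oracle can be removed from Theorem 7.1(b).

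For the converse we recall the reduction of Tarasov and Vyalyi [20], which needs only second-order cones. The identities

$$4xy=(x+y)^2-(x-y)^2,\qquad(x-y)^2=2(x^2+y^2)-(x+y)^2$$

allow us to write the output of a division-free circuit as $X-Y$, where $X$ and $Y$ are computed from 0 and 1 by squarings and positive linear combinations. Relax each of these gates to an inequality, such as $w\ge v^2$. Then $X$ and $Y$ are the minima of two strictly feasible second-order cone programs, and $X$ is also the attained maximum of the dual of the first. Hence $X-Y\ge1$ if and only if some dual feasible value for $X$ exceeds some primal feasible value for $Y$ by at least 1. This is a second-order cone feasibility problem. ∎

## 8. Examples

EXAMPLE 8.1. The system

$$x_1^2\le0,\qquad x_{i+1}^2\le x_i,\quad i=1,\dots,m-1,$$

has only the solution 0. Relaxing the first constraint by $\varepsilon$ admits $x_m=\varepsilon^{2^{-m}}$. After adding $x_m\ge\frac12$, we obtain an infeasible system with a point of residual $2^{-2^m}$. Thus doubly exponential accuracy is needed in Section 7.

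EXAMPLE 8.2. Let $p=x_1^4+\delta x_1^2+x_2^2$, with $\delta$ small. While $x_1^2\ge\delta$, a Newton step multiplies $x_1$ by at least $\frac47$. Starting from $x_1=1$, quadratic convergence therefore sets in only after a number of steps proportional to $\log(1/\delta)$.

On the level set $\{p\le\varepsilon\}$, the field $V=(x_1/4,x_2/2)$ satisfies $|p'V-p|/\varepsilon\le\delta/\sqrt\varepsilon$. The field $V=(x_1/2,x_2/2)$ satisfies $|p'V-p|/\varepsilon\le\varepsilon/\delta^2$. So one of the two Euler identities is accurate at every scale far from $\varepsilon=\delta^2$. Section 4 establishes this behavior in general, without knowledge of the center, the axes or the weights.

EXAMPLE 8.3. The polynomial $x^4-8x$ is minimized at $2^{1/3}$. Starting from its coefficients, $k$ operations produce only fractions with denominators at most $2^{2^{k+O(1)}}$. By Liouville's inequality, accuracy $\varepsilon$ requires $k\ge\log\log(1/\varepsilon)-O(1)$. The dependence on the accuracy in Theorem 6.2 is thus optimal up to the exponent.

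## 9. Conclusion

For convex polynomials of fixed degree, degeneracy does not prevent doubly exponential accuracy from being reached with polynomially many operations. What must be supplied is the order of magnitude of each multiplier of the penalized problem. For fixed $m$ these magnitudes can be found by bisection. For general $m$ they have polynomially many bits, and this leads to short certificates, also in the presence of Lorentz cones.

Three limitations remain. Our bounds count exact operations and do not give polynomial bit complexity. We do not know how to find the magnitudes of many multipliers with polynomially many operations; this would put convex quadratic feasibility in $\mathrm P^{\rm PosSLP}$. Finally, the argument does not cover general semidefinite constraints. To know a matrix multiplier up to a bounded factor, one may need its eigenvectors to exponentially many bits. Whether Theorem 7.1(b) and (c) hold in that case is left open.
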